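# Using the Busy Beaver Function to Determine the Testing Complexity of Loop Programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** The testing complexity of a class of programs is the number of input/output pairs that may be needed to tell one member from all inequivalent members. Romanik and Vitter showed that a single if-then-else statement makes this number infinite. We determine it for programs that have no branches but have arbitrarily nested for loops bounded by the input. For programs with $k$ lines and $r$ arbitrary rational constants, where $k$ is at least a fixed multiple of $r$, it is $B^{(r)}(\Theta(k\log k))$. Here $B^{(r)}$ is the $r$-fold iterate of the busy beaver function. Thus finitely many tests always prove such a program correct, and each constant costs exactly one application of $B$. Two nested loops already attain the bound. For real constants, we show that a single test set serving every specification costs exactly one more application. Finally, we compare exact testing with random approximate testing on these classes.

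## 1 Introduction

A basic question in the theory of program testing is when a finite number of successful tests proves that a program is correct. The question only makes sense relative to a class of programs in which the tested program is known to lie [BA82]. Romanik and Vitter [RV96] proposed comparing program constructs by the number of tests needed in classes built from those constructs. They called this number the *testing complexity* of the class. In learning theory it is known as the teaching dimension [GK95].

Their programs use arithmetic with arbitrary rational constants. They observed that one if-then-else statement makes the testing complexity infinite, so they turned to approximate testing and to a variant of the Vapnik-Chervonenkis dimension, the VCP-dimension. This measure also becomes infinite for a loop that is bounded by the input and contains a branch. Their results do not tell us what unbounded iteration costs when it is separated from branching.

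We answer this question for their original, exact measure. Let $P_{k,r}$ be the class of programs with at most $k$ lines and $r$ rational constants that are built from arithmetic assignments and input-bounded for loops, nested to any depth. Let $B(n)$ be the largest integer that has an $n$-bit description, and let $B^{(r)}$ be its $r$-fold iterate. Our main result is that there is an absolute constant $c$ such that, for all $r\ge1$ and $k\ge cr$,

$$B^{(r)}\!\left(\frac{k\log k}{c}\right)\ \le\ \text{testing complexity of }P_{k,r}\ \le\ B^{(r)}(c\,k\log k).$$

With one constant the number of tests is a busy beaver number. With two it is a busy beaver number of a busy beaver number. With no restriction on the constants, $B$ is iterated $\Theta(k)$ times. The lower bound holds for programs that have just two loops and differ from one another only in the values of their constants. The upper bound uses only that the control flow does not depend on these values.

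A test set in this sense may depend on the specification. We also study test sets that serve all specifications at once. When real constants are allowed, the number of iterations of $B$ is still exactly $r$ for the first kind of test set, and it is exactly $r+1$ for the second kind.

These bounds do not follow from the undecidability of program equivalence, which is classical for languages with nested loops [MR67]. Undecidability makes test points hard to find, but it does not make them numerous. A class of $N$ programs has testing complexity below $N$ [RV96], so in any language over a finite alphabet the number of tests is at most exponential in the length of the programs. Our classes are infinite, and their testing complexity is governed by the geometry of the space of constants.

Several lines of earlier work are related to ours. Heintz and Schnorr [HS80] obtained test sets of polynomial size for straight line programs with arbitrary constants. Sontag [Son02] showed that $2r+1$ experiments suffice for a system that depends analytically on $r$ parameters and on an input from a connected manifold. A loop count is discrete, and our results show how much this changes the answer. The existence of finite test sets follows from Hilbert's basis theorem, by an argument familiar from Ehrenfeucht's conjecture [AL85, Gub86]. We claim no novelty for that step, which gives no bound. Bounds of Ackermann type are known for chains of ideals in which the degree at each strict step is controlled [Mor92], and they apply to the iteration of fixed polynomial maps [NY99, BDSW17]. Nested loops provide no such control.

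Without control of degrees, the basis theorem in $r$ variables has been measured by the ordinal $\omega^r$ [Sim88, SV01, dB13]. Anderson and Csima [AC14] related approximations indexed by $\omega^r$ to the $r$-fold iterate of a bounded halting problem, and the two lemmas of Section 3 are numerical forms of that idea. Our contributions are a simulation that realizes every computable sequence of integer polynomials with two branch-free loops, and a geometric analysis that finds the exact number of iterations. The latter is needed because a comparison of two programs involves $2r$ constants, and those of the specification can carry any amount of information.

## 2 Testing Programs Without Branches

We begin with the measure of Romanik and Vitter and a variant that does not depend on the specification.

**Definition.** Let $P$ be a class of programs with inputs in $\mathbb Q$. A set $T\subset\mathbb Q$ is a *test set* for $p\in P$ if every $q\in P$ that agrees with $p$ on $T$ agrees with $p$ on $\mathbb Q$. The *testing complexity* $\mathrm{TC}(P)$ is the least $m$ such that every $p\in P$ has a test set of size at most $m$. A *universal test set* is a test set for every $p\in P$, and $\mathrm{UC}(P)$ is the least size of one.

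**Definition.** A *loop program* with input $x$ is a sequence of statements followed by the output of one variable. There are two kinds of statement.

1. An assignment $y=a\circ b$, where $y$ is a variable and $\circ\in\{+,-,*\}$. Each operand is a variable, the input, the index of an enclosing loop, or a constant.
2. A loop "for $i=1$ to $b$ do $S$", where $S$ is a sequence of statements and $b$ is the input or the index of an enclosing loop. The body is executed $\max(0,\lfloor b\rfloor)$ times.

Variables are initially 0. The input and the loop indices are never assigned to. The *length* of a program is the number of its assignments and loop headers.

Romanik and Vitter let a loop start at an arbitrary integer $l$. We start at 1 because a free starting point is a branch in disguise: the loop "for $i=l$ to $x$ do $y=1$" tests whether $x\ge l$.

**Definition.** The class $P_{k,r}$ consists of the loop programs of length at most $k$ whose constants are rational and take at most $r$ values other than 0 and 1. The class $P^{\mathbb R}_{k,r}$ is defined in the same way with real constants. The class $P^{\rm nest}_{k,r}$ consists of the programs in $P_{k,r}$ of the following *double loop* form, where $S_0,\dots,S_3$ contain only assignments:

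```
p(x) := S0;
        for i = 1 to x do
            S1;
            for j = 1 to x do
                S2;
            S3;
        output(y)
```

A line has at most two operands, so $P_{k,2k}$ places no restriction on the constants. We assume throughout that $k\ge2$ and $1\le r\le 2k$. Logarithms are to base 2.

A *schema* is a loop program whose constants are $0$, $1$ and symbols $\theta_1,\dots,\theta_r$. We write $p_\theta$ for the instance of the schema $p$ at a vector $\theta$. Up to renaming of variables, there are $2^{O(k\log k)}$ schemas of length at most $k$, and every program in $P^{\mathbb R}_{k,r}$ is an instance of one of them. The sequence of assignments executed by $p_\theta$ depends on $x$ alone. Hence, for fixed $x$, the output $p_\theta(x)$ is a polynomial in $\mathbb Q[\theta]$ that can be computed from $p$ and $x$.

**Proposition 2.1** *For every $S\subseteq\mathbb Q$ there is a finite $T\subseteq S$ such that any two programs in $P^{\mathbb R}_{k,r}$ that agree on $T$ agree on $S$.*

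*Proof.* For two schemas $p$ and $p'$, consider the ideal of $\mathbb Q[\theta,\theta']$ generated by the polynomials $p_\theta(x)-p'_{\theta'}(x)$ with $x\in S$. By Hilbert's basis theorem, finitely many of these polynomials generate it. Let $T$ collect the corresponding inputs over the finitely many pairs of schemas. □

**Example 2.1** Consider the following schema with one parameter.

```
p(x) := y = 1;
        for i = 1 to x do
            z = i * θ;
            z = x − z;
            z = z * z;
            y = y * z;
        output(y)
```

Here and below, $y=a$ abbreviates $y=a+0$. For positive integers $x$ and $\theta$, the output is 0 if $\theta$ divides $x$ and is a positive integer otherwise. The outputs at $x=1$ and $x=3/2$ are $(1-\theta)^2$ and $(3/2-\theta)^2$, and together they determine $\theta$. So two tests suffice for the instances of this schema, although we will see in Section 6 that their VCP-dimension is infinite.

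## 3 Measuring Uncomputable Growth

We use the version of the busy beaver function that is based on description length (see [And17]).

**Definition.** Fix an optimal partial computable function $U$ from binary strings to $\mathbb N$, as in the definition of plain Kolmogorov complexity. Let $B(n)$ be the largest value $U(w)$ with $|w|\le n$, or 0 if there is no such value. Let $B^{(0)}(n)=n$ and $B^{(j+1)}(n)=B(B^{(j)}(n))$.

The function $B$ is nondecreasing. By optimality, for every partial computable $\psi$ there is a constant $c_\psi$ such that

$$\psi(w)\le B(|w|+c_\psi)\quad\text{whenever }\psi(w)\text{ is defined.}\tag{1}$$

Taking $\psi(w)=2^{|w|}$ shows that $B(n)\ge2^{n-O(1)}$ for large $n$. In particular, there is an $n_0$ such that $B(n)>n$ for all $n\ge n_0$.

Our upper bounds will come from algorithms that have an oracle for the halting problem. Such an algorithm works in $j$ *rounds* if it submits its queries in $j$ successive finite batches, possibly empty. Each batch is written down in full before any of its queries is answered.

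**Lemma 3.1** *For every oracle algorithm there is a constant $c$ with the following property. Suppose that, on an input of length at most $n$, the algorithm works in $j$ rounds, asks at most $2^n$ queries in the first round, and outputs $N$, where $n,j\ge1$. Then $N\le B^{(j)}(cn)$.*

*Proof.* The answers to a batch can be recovered from the number of positive answers, by running the queried computations in parallel until that many have halted.

For $1\le i<j$, let $a_i\in\mathbb N$ encode the configuration of the algorithm when it submits batch $i+1$. Choose the encoding so that $a_i$ is at least the number of queries in that batch. Let $a_j=N$. Then $a_1$ is a partial computable function of the input and a number at most $2^n$. Likewise, $a_{i+1}$ is a partial computable function of $a_i$ and a number at most $a_i$. These two functions do not depend on $i$ or $j$. Writing their arguments in binary and applying (1), we get a constant $c_0$ with

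$$a_1\le B(c_0n),\qquad a_{i+1}\le B(c_0\log(a_i+2)).$$

Choose $c\ge\max(c_0,n_0)$ so that $c_0\log(y+2)\le y$ for all $y\ge c$. Every $B^{(i)}(cn)$ is at least $c$, so induction gives $a_i\le B^{(i)}(cn)$. □

Our lower bounds will come from long descending lists, which can be produced without an oracle.

**Lemma 3.2** *There is an algorithm that, given $d\ge1$ and a string $w$ for which $U(w)$ is defined, prints a finite list $\lambda_0,\lambda_1,\dots$ of vectors of $d$ positive integers. The list is strictly decreasing in lexicographic order and has at least $B^{(d-1)}(U(w))$ members. The algorithm need not halt after printing the last one.*

*Proof.* Let $B_s(m)$ be the largest value that $U$ produces within $s$ steps on a string of length at most $m$, or 0 if there is none. Let $R_s(m)$ be one more than the number of such strings on which $U$ has not halted within $s$ steps. At stage $s=0,1,2,\dots$ compute

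$$m_1(s)=U(w),\qquad m_{j+1}(s)=B_s(m_j(s)),\qquad \gamma(s)=\big(R_s(m_1(s)),\dots,R_s(m_{d-1}(s))\big).$$

At stage 0, and at every stage at which $\gamma$ changes, print the vectors $(\gamma(s),a)$ for $a=m_d(s),\dots,2,1$.

We claim that if $\gamma(s)$ and $\gamma(s+1)$ agree in their first $j-1$ coordinates, then $m_j(s)=m_j(s+1)$. This is clear for $j=1$. If $m_j$ is unchanged and coordinate $j$ is also unchanged, then $U$ has halted on no new string of length at most $m_j$, so $m_{j+1}$ is unchanged. This proves the claim by induction.

Consequently, at the first coordinate in which $\gamma$ changes, the argument of $R$ stays the same, and so that coordinate decreases. The printed list is therefore strictly decreasing. It is finite because the lexicographic order is a well-order.

By induction on $j$, we have $m_j(s)=B^{(j-1)}(U(w))$ for all large $s$. By the claim, $m_d$ is constant from the last printing stage onward. So that stage alone prints $B^{(d-1)}(U(w))$ vectors. □

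## 4 Testing Nested For Loops

In this section we prove the main result. We first show what double loops can compute and derive the lower bound. We then prove the upper bound for all loop programs.

### 4.1 Lower Bounds on the Testing Complexity of Nested Loops

The following theorem says that a double loop can output any computable sequence of integer polynomials in its constants, up to scaling.

**Theorem 4.1** *Let $A$ be an algorithm that, given a string $w$ and an integer $r\ge1$, prints a finite or infinite list of polynomials $f_0,f_1,\dots\in\mathbb Z[\theta_1,\dots,\theta_r]$. There is a constant $c$ such that, whenever $k\ge cr$ and $|w|\le(k\log k)/c$, the following exist: a double loop schema $p$ of length at most $k$, disjoint unit intervals $I_0,I_1,\dots$, and positive integers $\kappa_0,\kappa_1,\dots$, such that for all $\theta$*

$$p_\theta(x)=\begin{cases}\kappa_t\,f_t(\theta)&\text{if }x\in I_t,\\0&\text{if $x$ lies in no }I_t.\end{cases}$$

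*Proof.* We use machines with counters that hold natural numbers and two registers $u,v$ that hold elements of $\mathbb Z[\theta]$. All of these start at 0. An instruction is of one of three kinds.

1. Increment a counter and go to a given instruction.
2. Test a counter. If it is 0, go to one given instruction. Otherwise decrement it and go to another.
3. Perform one of the $r+5$ *actions* $u\leftarrow1$, $u\leftarrow\theta_ju$, $v\leftarrow v+u$, $v\leftarrow v-u$, $v\leftarrow0$, "emit $v$", and go to a given instruction.

Such a machine never halts.

**Claim 4.1a.** If $m\ge\max(r,2)$ and $|w|+1\le m\log m$, then a machine with $O(m)$ instructions and $O(1)$ counters emits exactly the list printed by $A$.

*Proof.* The integer $E$ with binary expansion $1w$ is less than $m^m$. Let $e_0,\dots,e_{m-1}$ be its digits in base $m$. The machine first loads $m$ and $r$ by increments. It then builds $E$ by Horner's rule, using a fixed piece of code that calls a table of digits from one place.

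The table is a chain of $m$ tests of one counter, numbered from 0, so that test $i$ takes its zero exit exactly when the counter initially holds $i$. This exit jumps into a shared chain of $m-1$ increments of a second counter, at the point where exactly $e_i$ increments remain. (Storing data in jump targets is a known device; see [BP02].)

Every integer polynomial is a sum of monomials with coefficients $\pm1$, with repetitions allowed. So there is a sequence of actions that builds and emits $f_0,f_1,\dots$ in turn, and whose $s$th member is a partial computable function of $E$, $r$ and $s$. A fixed counter program computes this function [Min67]. The machine runs that program for $s=0,1,2,\dots$ and selects each action through a chain of $r+5$ tests. If the sequence of actions ends, the machine computes forever without emitting. □

**Claim 4.1b.** For a machine with $\ell$ instructions and $O(1)$ counters, there is a double loop schema $p$ of length $O(\ell)$ with the following property. If $X=\lfloor x\rfloor\ge1$ and step $X$ of the machine emits $f$, then $p_\theta(x)$ is $f(\theta)$ times a positive integer that depends only on $X$. For all other $x$ the output is 0.

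*Proof.* Each pass through the outer loop simulates one step. Since we cannot divide, we keep the configuration multiplied by a common scale $D$. The invariant is that, after $t$ passes:

- $D$ is a positive integer that depends only on $t$ and $X$;
- the variables $C_h$, $Y_u$ and $Y_v$ hold $D$ times the contents of counter $h$, register $u$ and register $v$ after $t$ steps;
- the variable $Q_q$ holds $D$ if $q$ is the next instruction, and 0 otherwise.

The schema is as follows.

```
p(x) := D = 1;  Q_start = 1;
        for i = 1 to x do
            G = 1;
            Z_h = 1;                        (for each counter h)
            for j = 1 to x do
                G = G * (j * D);
                Z_h = Z_h * (j * D − C_h);  (for each counter h)
            update;
        output(y)
```

At the start of any pass, fewer than $X$ steps have been simulated, so every counter lies between 0 and $X-1$. After the inner loop we have $G=D^XX!$. Moreover, $Z_h=G$ if counter $h$ is 0. Otherwise one factor of $Z_h$ vanishes, and $Z_h=0$.

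The block "update" first sets $y$ to $Y_v$ times the sum of the $Q_q$ over all emit instructions $q$. This equals $D^2v$ if the step being simulated emits, and 0 otherwise.

Next it computes a weight $T_\tau$ for every transition $\tau$ of the machine. A test $q$ of counter $h$ has two transitions, with weights $Q_qZ_h$ for the zero exit and $Q_q(G-Z_h)$ for the other exit. Any other instruction $q$ has one transition, with weight $Q_qG$. The transition that the machine actually takes has weight $DG$, and all others have weight 0.

Let $Y$ be the tuple consisting of the $C_h$, $Y_u$ and $Y_v$. Let $\tau(Y)$ be the result of applying the operation of $\tau$ to $Y$, with $D$ in place of the number 1. Thus an increment adds $D$, a decrement subtracts $D$, and $u\leftarrow1$ sets $Y_u$ to $D$. Using temporary variables, the block makes the simultaneous assignments

$$Y\leftarrow\sum_\tau T_\tau\,\tau(Y),\qquad Q_q\leftarrow D\sum_{\tau\text{ enters }q}T_\tau,\qquad D\leftarrow D^2G.$$

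These restore the invariant. They take $O(1)$ lines for each transition and each instruction. The output is the value of $y$ from pass $X$, or 0 if $x<1$. □

The two claims give a schema of length at most $c_1m$, where $c_1$ depends only on $A$. Take $m=\lfloor k/c_1\rfloor$. If $c$ is large enough, the hypotheses of the theorem imply those of Claim 4.1a. Finally, let $I_t=[X,X+1)$, where $X$ is the step that emits $f_t$. □

To use this theorem we need polynomials that single out one member of the list in Lemma 3.2. Each polynomial must be printed before the later members are known. The lexicographic order makes this possible.

Write $\lambda_t=(\lambda_{t,1},\dots,\lambda_{t,d})$, and let $H_t$ be the largest coordinate occurring in $\lambda_0,\dots,\lambda_t$. For $0\le e\le d$ define

$$\chi_{t,e}(\theta_1,\dots,\theta_e):=\prod_{j=1}^{e}\ \prod_{\substack{0\le a\le H_t\\ a\ne\lambda_{t,j}}}(\theta_j-a).$$

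**Lemma 4.1** *For all $s$ and $t$, the value $\chi_{t,e}(\lambda_{s,1},\dots,\lambda_{s,e})$ is nonzero if and only if $\lambda_s$ and $\lambda_t$ agree in their first $e$ coordinates.*

*Proof.* If they agree, no factor vanishes. Otherwise let $j\le e$ be the first coordinate in which they differ. If $s<t$, then $\lambda_{s,j}\le H_t$ by definition. If $s>t$, then $\lambda_{s,j}<\lambda_{t,j}\le H_t$. In both cases the factor $\theta_j-\lambda_{s,j}$ occurs in the product. □

**Theorem 4.2** *There is a constant $c$ such that $\mathrm{TC}(P^{\rm nest}_{k,r})\ge B^{(r)}((k\log k)/c)$ whenever $k\ge cr$. The bound holds already for the integer instances of a single schema.*

*Proof.* Let $A$ run the algorithm of Lemma 3.2 with $d=r$ and print $f_t=\chi_{t,r}$ when $\lambda_t$ appears. Take $c$ from Theorem 4.1, and enlarge it so that $n:=\lfloor(k\log k)/c\rfloor$ is at least $n_0$ whenever $k\ge c$. Choose $w$ with $|w|\le n$ and $U(w)=B(n)$. The list then has at least $B^{(r)}(n)$ members.

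Let $p$ be the resulting schema. Every $f_t$ has the factor $\theta_1$, so the instance $p_0$ at the zero vector computes the zero function. By Lemma 4.1, the instance $p_{\lambda_t}$ is nonzero exactly on $I_t$. A test set for $p_0$ must therefore meet each of the disjoint intervals $I_t$. □

### 4.2 Upper Bounds on the Testing Complexity of Nested Loops

We prove the upper bound in a setting that does not refer to the syntax of programs.

**Definition.** A *family* is an infinite sequence $F=(f_0,f_1,\dots)$ of polynomials in $\mathbb Q[\theta_1,\dots,\theta_r]$. Its *behavior* at $\theta\in\mathbb C^r$ is the sequence $(f_t(\theta))_{t\ge0}$. A *system of size $n$* is a list of at most $2^n$ families in $r\le2^n$ variables, given by a program of at most $n$ bits in a fixed universal language. That program outputs $r$, the number of families, and any requested polynomial. The behaviors of the system are those of its families.

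Fix a computable enumeration $x_0,x_1,\dots$ of $\mathbb Q$. A schema $p$ gives the family $f_t(\theta)=p_\theta(x_t)$. The schemas of length at most $k$ thus form a system of size $O(k\log k)$, whose behaviors include all functions computed in $P^{\mathbb R}_{k,r}$.

We write $V(\cdot)$ for a set of complex zeros, and we use three standard facts.

- **(A)** Given generators of an ideal in a polynomial ring over $\mathbb Q$, one can decide membership in it and compute generators of its finitely many minimal primes [GTZ88].
- **(B)** If $(0)=\mathfrak p_0\subsetneq\dots\subsetneq\mathfrak p_i$ are primes of $\mathbb Q[\theta_1,\dots,\theta_r]$, then the coordinates of any point of $V(\mathfrak p_i)$ generate a field of transcendence degree at most $r-i$ over $\mathbb Q$. If $i=r$, then $V(\mathfrak p_i)$ is finite.
- **(C)** The common zero set in $\mathbb C^r$ of any number of polynomials of degree at most $d$, where $d\ge1$, has at most $d^r$ irreducible components. This is a form of Bézout's inequality [HS80].

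We attach to each family $F$ a finite tree of prime ideals, each given with generators. The root is $(0)$ and has depth 0.

Let $\mathfrak p=(g_1,\dots,g_a)$ be a node of depth less than $r$. Let $J_t$ be the matrix whose rows are the gradients of

$$g_1,\dots,g_a,\ f_0,\dots,f_{t-1}.$$

The rank of $J_t$ over the fraction field of $\mathbb Q[\theta]/\mathfrak p$ is nondecreasing in $t$ and is at most $r$. Let $\rho$ be its final value, and let $t_{\mathfrak p}$ be the least $t$ at which it is attained. Let $\Delta_{\mathfrak p}$ be the first $\rho\times\rho$ minor of $J_{t_{\mathfrak p}}$ that is not in $\mathfrak p$, with $\Delta_{\mathfrak p}=1$ if $\rho=0$. The children of $\mathfrak p$ are the minimal primes of $\mathfrak p+(\Delta_{\mathfrak p})$. Each of them strictly contains $\mathfrak p$.

A node of depth $r$ has no children, and for it we set $t_{\mathfrak p}=0$ and $\Delta_{\mathfrak p}=1$. For every node, define

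$$W_{\mathfrak p}:=V(\mathfrak p)\setminus V(\Delta_{\mathfrak p}).$$

A point of $V(\mathfrak p)$ lies either in $W_{\mathfrak p}$ or in the zero set of a child. Hence the sets $W_{\mathfrak p}$ cover $\mathbb C^r$. Let $d_{\mathfrak p}$ be the maximum of 1 and the degrees of the generators of $\mathfrak p$ and of the $f_t$ with $t<t_{\mathfrak p}$.

The next lemma is a global form of a familiar local argument about ranks (compare [Son02, Lemma 2.3]). Its bound does not depend on the prescribed values. This is why the constants of the specification will cost nothing.

**Lemma 4.2** *Let $\mathfrak p$ be a node, and let $z_t\in\mathbb C$ be given for $t<t_{\mathfrak p}$. The points $\theta\in W_{\mathfrak p}$ that satisfy $f_t(\theta)=z_t$ for all $t<t_{\mathfrak p}$ have at most $d_{\mathfrak p}^{\,r}$ different behaviors.*

*Proof.* By (C), the subset of $V(\mathfrak p)$ defined by these equations has at most $d_{\mathfrak p}^{\,r}$ irreducible components. Let $C$ be a component that meets $W_{\mathfrak p}$. It suffices to show that every $f_s$ is constant on $C$. If $\mathfrak p$ has depth $r$, then $C$ is a point by (B), so assume the depth is smaller.

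Append the row $\nabla f_s$ to $J_{t_{\mathfrak p}}$. Since $\rho$ is the final rank, all minors of order $\rho+1$ of the enlarged matrix lie in $\mathfrak p$. At a point $\theta\in C\cap W_{\mathfrak p}$ these minors vanish, while $\Delta_{\mathfrak p}$ does not. Hence $\nabla f_s(\theta)$ is a linear combination of the rows of $J_{t_{\mathfrak p}}(\theta)$.

Those rows are gradients of polynomials that are constant on $C$, so they annihilate the tangent space of $C$ at $\theta$. Thus the differential of $f_s|_C$ vanishes at every smooth point of $C$ in $W_{\mathfrak p}$. These points form a nonempty Zariski open subset of the irreducible complex variety $C$, so $f_s$ is constant on $C$. □

**Lemma 4.3** *An oracle algorithm constructs the trees of all families of a system of size $n$ in $r$ rounds, with at most $2^{2n}$ queries in the first round. After round $i$ it knows all nodes of depth at most $i$, and it knows $t_{\mathfrak p}$ and $\Delta_{\mathfrak p}$ for all nodes of depth less than $i$.*

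*Proof.* In round $i$, for each node $\mathfrak p$ of depth $i-1$ and each $\rho\in\{1,\dots,r\}$, ask whether some $J_t$ has a minor of order $\rho$ outside $\mathfrak p$. By (A) this is a halting query. The answers give the final rank. A terminating search then finds $t_{\mathfrak p}$ and $\Delta_{\mathfrak p}$, and (A) gives the children. The first round has $r$ queries for each family. □

**Theorem 4.3** *There is a constant $c$ such that the following holds for every system of size $n\ge1$ in $r\ge1$ variables. For every sequence $z=(z_t)_{t\ge0}$ of complex numbers there is a set $T$ of at most $B^{(r)}(cn)$ indices such that every behavior that agrees with $z$ on $T$ equals $z$.*

*Proof.* Let $t^*$ be the maximum of the $t_{\mathfrak p}$, and let $N$ be the sum of the $d_{\mathfrak p}^{\,r}$, both taken over all nodes of all the trees. By Lemma 4.2, at most $N$ behaviors agree with $z$ at all indices below $t^*$. For each of them other than $z$, choose an index at which it differs from $z$. These indices, together with $0,\dots,t^*-1$, form a suitable set $T$ of size at most $t^*+N$.

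By Lemma 4.3, one fixed oracle algorithm computes $t^*+N$ from the program of the system in $r$ rounds. Lemma 3.1, applied with $2n$ in place of $n$, gives the bound. □

The sequence $z$ plays the role of the specification, and it need not be computable. The theorem applies equally to programs with arrays, recursion, several inputs, or branches, provided that they terminate, use only ring operations on the parameters, and have control flow independent of the parameters. For loop programs, Theorems 4.2 and 4.3 give our main result.

**Theorem 4.4** *There is a constant $c$ such that, for all $r\ge1$ and $k\ge cr$,*

$$B^{(r)}\!\left(\frac{k\log k}{c}\right)\le\mathrm{TC}(P^{\rm nest}_{k,r})\le\mathrm{TC}(P_{k,r})\le\mathrm{TC}(P^{\mathbb R}_{k,r})\le B^{(r)}(c\,k\log k).$$

*The last inequality holds for all $k\ge2$ and $1\le r\le2k$.*

### 4.3 Nesting Depth vs. Number of Constants

We can now compare two ways of making a loop program more complicated. Nesting beyond depth two is worth only a constant factor in length.

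**Corollary 4.1** *There is a constant $c'$ such that $\mathrm{TC}(P_{k,r})\le\mathrm{TC}(P^{\rm nest}_{c'k,\,r})$ for all $k$ and $r$.*

*Proof.* Take $c\ge2$ to be an integer in Theorem 4.4 and let $c'=c^2$. Then $c'k\ge cr$. The lower bound at length $c'k$ is at least the upper bound at length $k$. □

Additional constants have a far greater effect.

**Corollary 4.2** *For large $k$, the testing complexity of the class of all loop programs of length at most $k$ with rational constants lies between $B^{(\lfloor k/c\rfloor)}(k)$ and $B^{(2k+1)}(k)$.*

*Proof.* Apply Theorem 4.4 with $r=\lfloor k/c\rfloor$ and with $r=2k$. For large $k$ we have $k\le(k\log k)/c$ and $ck\log k\le B(k)$. □

These bounds also bear on the *coupling effect* in mutation testing, the hypothesis that tests exposing simple faults also expose compound ones [DLS78]. Take the program $p_0$ of Theorem 4.2 with $r\ge2$. Changing at most $r-1$ of its parameters gives a program in $P_{k,r-1}$, so $B^{(r-1)}(ck\log k)$ tests expose all such faults. However, each test exposes at most one of the faulty programs $p_{\lambda_t}$, and there are at least $B^{(r)}((k\log k)/c)$ of them. In the worst case, the effect fails at every order.

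## 5 Testing Without Knowing the Specification

The test set in Theorem 4.3 is completed after the specification is known. We now show that, for real constants, choosing the whole test set in advance costs exactly one more application of $B$.

### 5.1 Lower Bounds on Universal Test Sets

The idea is to store two coordinates of a descending list in the last constants of a pair of programs.

**Theorem 5.1** *There is a constant $c$ such that $\mathrm{UC}(P^{\mathbb R}_{k,r})\ge B^{(r+1)}((k\log k)/c)$ whenever $k\ge cr$.*

*Proof.* Run the algorithm of Lemma 3.2 with $d=r+1$. Write $\lambda_t=(\pi_t,b_t,a_t)$, where $\pi_t$ has $r-1$ coordinates. Let $\varphi_b$ be the $b$th iterate of $z\mapsto z^2-2$, and let $N_a=4a+2$. Define

$$g_t(z):=\big(N_{a_t}\varphi_{b_t}(z)+1\big)\prod_{(b,a)}\big(N_a^2\varphi_b(z)^2-1\big),$$

where the product is over all $(b,a)\ne(b_t,a_t)$ with $b_t\le b\le H_t$ and $1\le a\le H_t$. Let $A$ print the integer polynomials

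$$f_t(\theta):=\chi_{t,r-1}(\theta_1,\dots,\theta_{r-1})\,g_t(\theta_r).$$

Each $\varphi_b$ maps $[-2,2]$ onto itself. So there are real numbers $\alpha_s$ and $\beta_s$ with

$$\varphi_{b_s}(\alpha_s)=1/N_{a_s},\qquad\varphi_{b_s}(\beta_s)=-1/N_{a_s}.$$

We claim that $f_t(\pi_s,\alpha_s)\ne f_t(\pi_s,\beta_s)$ if and only if $s=t$. If $\pi_s\ne\pi_t$, both values are 0 by Lemma 4.1. If $\pi_s=\pi_t$, the factor $\chi_{t,r-1}$ is nonzero, and there are three cases.

1. Suppose $b_s<b_t$. Then $\varphi_{b_s+1}$, and hence $\varphi_{b_t}$, takes the same value at $\alpha_s$ and $\beta_s$. So does $g_t$, since it is a polynomial in $\varphi_{b_t}$.
2. Suppose $b_s\ge b_t$ and $s\ne t$. Either $s<t$, or else $b_s=b_t$ and $a_s<a_t$. In both cases $(b_s,a_s)$ indexes a factor of the product. This factor vanishes at both $\alpha_s$ and $\beta_s$.
3. Suppose $s=t$. The first factor of $g_t$ is 0 at $\beta_t$ and is 2 at $\alpha_t$. A factor with $b=b_t$ is nonzero at $\alpha_t$ because $N_a\ne N_{a_t}$. For $b>b_t$, the number $\varphi_b(\alpha_t)$ is rational, and its reduced denominator $N_{a_t}^{2^{b-b_t}}$ is a perfect square. Since $N_a\equiv2\pmod4$ is not a square, these factors are also nonzero at $\alpha_t$.

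This proves the claim. Apply Theorem 4.1 to $A$, choosing $n$ and $w$ as in the proof of Theorem 4.2. The list has at least $B^{(r+1)}(n)$ members. The instances at $(\pi_t,\alpha_t)$ and $(\pi_t,\beta_t)$ differ exactly on $I_t$, so a universal test set meets every $I_t$. □

### 5.2 Upper Bounds on Universal Test Sets

Applying Theorem 4.3 to differences of two families would give $2r$ iterations. To obtain $r+1$, we use the trees of Section 4.2 to restrict the pairs that remain to be separated.

**Theorem 5.2** *There is a constant $c$ such that every system of size $n\ge1$ in $r\ge1$ variables has a set $T$ of at most $B^{(r+1)}(cn)$ indices on which any two different behaviors differ.*

*Proof.* We carry out the following construction for every ordered pair of families $F,F'$ of the system, including $F=F'$. Write them in separate variables $\theta$ and $\theta'$, and put $h_t=f_t(\theta)-f'_t(\theta')$. Initially let $T=\{0,\dots,t^*-1\}$, with $t^*$ as in the proof of Theorem 4.3.

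Take a node $\mathfrak p$ of depth $i$ in the tree of $F$ and a node $\mathfrak p'$ of depth $i'$ in the tree of $F'$. Let $m=\max(t_{\mathfrak p},t_{\mathfrak p'})$. Consider the minimal primes of

$$\mathfrak p+\mathfrak p'+(h_0,\dots,h_{m-1})\subseteq\mathbb Q[\theta,\theta']$$

that do not contain $\Delta_{\mathfrak p}(\theta)\Delta_{\mathfrak p'}(\theta')$. We call them *starting primes of level* $\max(i,i')$. The sets $W_{\mathfrak p}$ cover $\mathbb C^r$, and so do the sets $W_{\mathfrak p'}$. Hence every pair of points whose behaviors agree below $t^*$ is a zero of some starting prime.

From each starting prime we grow a new tree. If a node $\mathfrak q$ contains every $h_t$, it has no children. Otherwise we add to $T$ the least $t$ with $h_t\notin\mathfrak q$, and we take as children the minimal primes of $\mathfrak q+(h_t)$.

To bound the depth of these trees, let $R(\mathfrak q)$ be the $\mathbb Q$-subalgebra of $\mathbb Q[\theta,\theta']/\mathfrak q$ generated by all the $f_t$ and $f'_t$. Let $\delta(\mathfrak q)$ be its transcendence degree over $\mathbb Q$. If $\mathfrak q'$ is a child of $\mathfrak q$, then $R(\mathfrak q')$ is the quotient of $R(\mathfrak q)$ by a prime ideal containing the nonzero element $h_t$. Passing to such a quotient strictly lowers the transcendence degree of a domain when that degree is finite. So $\delta(\mathfrak q')<\delta(\mathfrak q)$.

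**Claim 5.2a.** A starting prime $\mathfrak q$ of level $j$ has $\delta(\mathfrak q)\le r-j$.

*Proof.* Embed the finitely generated domain $\mathbb Q[\theta,\theta']/\mathfrak q$ in $\mathbb C$, and let $(\xi,\xi')$ be the image of $(\theta,\theta')$. Then $\xi\in W_{\mathfrak p}$ and $\xi'\in W_{\mathfrak p'}$. Let $K$ be the field generated by the numbers $f_t(\xi)=f'_t(\xi')$ for $t<m$. It is contained in both $\mathbb Q(\xi)$ and $\mathbb Q(\xi')$, so by (B) its transcendence degree is at most $r-j$.

Any automorphism $\sigma$ of $\mathbb C$ that fixes $K$ sends $\xi$ to a point of $W_{\mathfrak p}$ with the same values of $f_0,\dots,f_{m-1}$. By Lemma 4.2, for each $s$ the number $\sigma(f_s(\xi))=f_s(\sigma\xi)$ takes only finitely many values as $\sigma$ varies. A number transcendental over $K$ would have infinitely many images. So $f_s(\xi)$ is algebraic over $K$, and the same argument applies to $f'_s(\xi')$. Thus $R(\mathfrak q)$ is algebraic over $K$. □

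The tree below a starting prime of level $j$ therefore has depth at most $r-j$.

Suppose that the behaviors at a pair of points agree on $T$. This pair is a zero of a starting prime. Whenever it is a zero of a node that contributes an index to $T$, it is also a zero of one of that node's children. Descending, we reach a node that contains every $h_t$, so the two behaviors are equal.

It remains to bound $|T|$, which is at most $t^*$ plus the total number of nodes in the new trees. Run the algorithm of Lemma 4.3. The starting primes of level $j$ are known by the end of round $j+1$. Each further round adds one layer to their trees, by asking for each current node $\mathfrak q$ whether some $h_t$ lies outside $\mathfrak q$. These queries are placed in the same batches as the queries of Lemma 4.3.

After $(j+1)+(r-j)=r+1$ rounds, all nodes of these trees are known. We need not find the indices contributed by the last layer, because we only count them. So an upper bound on $|T|$ is computed in $r+1$ rounds, with the same first round as in Lemma 4.3. Lemma 3.1 completes the proof. □

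**Corollary 5.1** *There is a constant $c$ such that, for all $r\ge1$ and $k\ge cr$,*

$$B^{(r+1)}\!\left(\frac{k\log k}{c}\right)\le\mathrm{UC}(P^{\mathbb R}_{k,r})\le B^{(r+1)}(c\,k\log k).$$

## 6 Exact vs. Random Approximate Testing

Romanik and Vitter introduced random approximate testing as a relaxation of exact testing. We now examine it for loop programs, beginning with their definitions.

**Definition.** ([RV96]) Let $M$ be a probability measure on $\mathbb Q$. A class $P$ is *randomly approximately testable* with respect to $M$, with test set size $m(\epsilon,\delta)$, if the following holds for every $p\in P$ and all $\epsilon,\delta\in(0,1)$. With probability at least $1-\delta$ over $m(\epsilon,\delta)$ independent inputs drawn from $M$, every $q\in P$ that agrees with $p$ on these inputs satisfies $\int|p-q|\,dM\le\epsilon$. The *VCP-dimension* of $P$ is the Vapnik-Chervonenkis dimension of the sets $\{x\mid p(x)>0\}$ for $p\in P$.

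**Proposition 6.1** *For every probability measure $M$ on $\mathbb Q$, the class $P_{k,r}$ is randomly approximately testable with test set size $O(\log(2/\delta))$, independent of $\epsilon$. The implied constant depends on $M$ and $k$.*

*Proof.* Apply Proposition 2.1 to the set $S$ of points of positive mass, and take $T$ to be nonempty. Let $\mu$ be the least mass of a point of $T$. A sample of size $m$ contains $T$ with probability at least $1-|T|e^{-\mu m}$. When it does, every program that passes the tests has error 0. □

**Proposition 6.2** *The instances of the schema in Example 2.1 have infinite VCP-dimension. For $\epsilon<1/2$, no finite test set size works for them under every measure $M$.*

*Proof.* Given $d$, assign distinct primes $\pi_S$ to the subsets $S$ of $\{1,\dots,d\}$. For $1\le a\le d$, let $x_a$ be the product of the $\pi_S$ with $a\notin S$. Then $p_{\pi_S}(x_a)\ge1$ if $a\in S$, and $p_{\pi_S}(x_a)=0$ otherwise. So the points $x_1,\dots,x_d$ are shattered.

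Let $M$ be uniform on these points, and take as specification $p_1$, which is 0 at every positive integer. Given a sample of size at most $d/2$, let $S$ index the points that were not drawn. Then $p_{\pi_S}$ passes all the tests and has error at least $1/2$. Since $d$ is arbitrary, no sample size works for every $M$. □

Thus an infinite VCP-dimension rules out neither exact testing nor random testing under a fixed measure. Conversely, two well chosen tests can suffice for a class in which no number of random tests gives a distribution-free guarantee.

## 7 Conclusion

Branching and iteration affect exact testing in different ways. One comparison of the input with an unknown constant destroys finite test sets. Input-bounded loops preserve them, and we have determined how large they must be. Once two loops are nested, the number of iterations of the busy beaver function is exactly the number of constants, and the length of the program affects only the innermost argument. The faulty programs in our lower bound contain enormous integers. This is unavoidable, since with constants of $b$ bits there are only $2^{O(k\log k+rb)}$ programs.

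We leave two questions open. The first concerns universal test sets for rational constants. Our results place $\mathrm{UC}(P_{k,r})$ between $r$ and $r+1$ iterations of $B$, but the proof of Theorem 5.1 uses irrational algebraic numbers. The second concerns programs whose loops follow one another without nesting. Our simulation needs the inner loop for its zero tests, and we do not know whether the testing complexity of sequential loops has a computable bound.
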